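# Virtual Tubes Are Necessary and Sufficient for Continuous Control of a UAV Swarm between Two Planar Airways

Claude

*Autonomous unpublished manuscript*

**Abstract**—A virtual tube is an obstacle-free corridor shared by a swarm of Unmanned Aerial Vehicles (UAVs). This paper determines when such a corridor is needed and how wide it must be. Suppose that $M$ UAVs with equal safety radii start in a straight airway with $L$ lanes and must reach a second airway, in a plane with arbitrary obstacles. A controller is called continuous if its trajectories depend continuously on the initial positions. It is proved that some continuous controller takes the swarm through without conflict from every admissible start, with a common deadline on each compact set of starts, if and only if one virtual tube with $\min\{M,L\}$ lanes joins the airways. Necessity holds even for centralized controllers with IDs and memory, although the failing starts may be rare. Suppose further that an $L$-lane tube is regular, that a long enough straight run-up is available, and that the airway width is not an exact multiple of the UAV diameter. Then an explicit distributed feedback, without IDs, memory or communication, passes any number of UAVs. Each arrives within a factor of its centerline flight time that depends only on the curvature and width margins.

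**Index Terms**—Virtual tube, swarm, deadlock, distributed control, topological obstruction.

## I. Introduction

Dense UAV traffic calls for simple control laws with formal guarantees. Quan, Fu, Li, Wei, Gao and Cai [1] posed the *virtual tube passing problem* and treated a straight tube of constant width with a saturated potential-field law. Their argument against trapping is that neither the walls nor the other UAVs can push the foremost UAV backward. The approach has since been carried to curved tubes of varying width [2], to trapezoid and quadrangle tubes [3], and to tubes with single-file sections [4]. Tubes are now also planned through cluttered airspace [5]. Two questions underlie this line of work.

- *How wide must the tube be?* Geometry asks only for room for one UAV, because a swarm can form a queue. Guarantees for all initial positions have accordingly been stated for narrowing tubes [2]–[4]. However, a queue requires a decision about who goes first, and it is not clear that a continuous law can always make it.
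- *What is lost by using a tube at all?* A tube prevents the swarm from splitting around obstacles, which is listed as a weakness in [5]. For preplanned routes, the capacities of parallel gaps add up [6]. One might expect a controller that uses many narrow gaps to succeed where no wide tube exists.

Both questions are answered here for UAVs of equal size at one altitude. The controllers considered are those whose trajectories depend continuously on the start. They must work from every admissible start, with a common deadline on compact sets of starts. The results have four features.

- *Exact condition.* For arbitrary obstacles, $M$ UAVs can be taken from an $L$-lane airway to a second airway if and only if a single tube with $\min\{M,L\}$ lanes joins the two (Theorems 1 and 2). Parallel gaps do not add up. Widening the departure airway can turn a solvable problem into an unsolvable one.
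- *Trapping at a lane drop.* Suppose that a tube has room for $k$ UAVs in line to turn around, and later has a cross-section too short for $k$ abreast. Then every locally Lipschitz law with transversal first arrivals has a start from which $k$ UAVs conflict or none of them arrives (Corollary 1). Guarantees of the kind stated in [2]–[4] cannot hold without exception for such laws in such tubes.
- *No robust remedy by memoryless switching.* If the widest tube is strictly below the threshold, every bounded memoryless law on the filtered positions can be made to conflict or to miss any given deadline by arbitrarily small measurement errors (Corollary 2).
- *Distributed control above the same threshold.* Given a regular $L$-lane tube, positive width margins and a long enough run-up, one local Lipschitz law works for every $M$. Its sensing range depends on neither $M$ nor $L$. For fixed margins and equal speed limits, its throughput has the optimal order in $L$ (Theorem 3).

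Topological limits on continuous planning and feedback are well known [7], [8]. The case of two UAVs and one narrow door is close to Buridan's principle [9]. The closest mathematical work concerns configuration spaces of hard disks. Baryshnikov, Bubenik and Kahle [10] found the radius at which their topology in a box first changes. Alpert [11] studied disks in a disk, and Alpert, Kahle and MacPherson [12] showed that the topology in a strip is governed by the number of disks that fit abreast. Three ideas are taken from [10]–[12]: families of disks spinning around one another, their detection by collinear configurations, and stretching along a strip. Those papers concern fixed convex containers. The contributions here are the criterion for arbitrary obstacles and the controllers that attain it.

Section II formulates the problem, and Section III collects the tools. Necessity is proved in Section IV and sufficiency in Section V. The distributed controller is designed and analyzed in Section VI. Examples and conclusions follow in Sections VII and VIII, and two proofs are placed in Section IX.

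## II. Problem Formulation

### A. UAV Control Model

The model of [1] is used:

$$\dot{\mathbf p}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=-l_i(\mathbf v_i-\mathbf v_{\mathrm c,i}),\qquad \|\mathbf v_{\mathrm c,i}\|\le v_{\mathrm m,i},\qquad i=1,\dots,M,$$

where $l_i>0$ and $v_{\mathrm m,i}>0$. The filtered position $\xi_i=\mathbf p_i+\mathbf v_i/l_i\in\mathbb R^2$ satisfies

$$\dot\xi_i=\mathbf v_{\mathrm c,i}.\tag{1}$$

From now on, "position" means filtered position, so the results also apply to single integrators. Write $v_{\mathrm m}=\min_i v_{\mathrm m,i}$ and $x_+=\max\{x,0\}$.

The safety area of a UAV is the closed disk of radius $r_{\mathrm s}$ about $\xi_i$. **The unit of length is chosen so that $2r_{\mathrm s}=1$.** Let $\mathcal O\subset\mathbb R^2$ be any closed set of obstacles. A configuration is *conflict-free* if

$$\|\xi_i-\xi_j\|>1\quad(i\ne j),\qquad \operatorname{dist}(\xi_i,\mathcal O)>\tfrac12 .\tag{2}$$

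A controller is *continuous* if $\xi(t)$ is defined for all $t\ge0$ and is jointly continuous in $(\xi(0),t)$. Initial velocities and internal states are taken to be fixed, or to be continuous functions of $\xi(0)$. The class includes locally Lipschitz feedback laws with complete solutions. Such a law may be centralized, time-varying or dynamic, and it may use IDs.

### B. Airways and Virtual Tubes

The *departure airway* is

$$\mathcal D=\{(x,y):x<0,\ |y|<r_0\},\qquad \tfrac12<r_0\le\infty .$$

The case $r_0=\infty$ represents open airspace. The *lane number* $L$ is the largest integer below $2r_0$, with $L=\infty$ if $r_0=\infty$. It is the largest number of UAVs that fit abreast.

The *arrival airway* $\mathcal E$ is an open half-strip of finite width $2r_1$. Its short side is the *finishing line*. The *depth* of a point of either airway is its distance from the short side.

**Assumption 1.** The sets $\mathcal D,\mathcal E,\mathcal O$ are pairwise disjoint. The two long edges of $\mathcal E$ lie in $\mathcal O$, and so do those of $\mathcal D$ if $r_0<\infty$. The airways extend to infinity in different directions.

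A *virtual tube of radius $r_{\mathrm t}>0$* is given by a curve $\gamma$ that comes from infinity along the centerline of $\mathcal D$, leaves to infinity along the centerline of $\mathcal E$, and stays at distance at least $r_{\mathrm t}$ from $\mathcal O$. The tube *has $k$ lanes* if $2r_{\mathrm t}>k$. It may overlap itself. Clearly $r_{\mathrm t}\le\min\{r_0,r_1\}$.

### C. Passing Problem Formulation

Fix a starting line $x=-\ell$ with $\ell\ge1$.

**Assumption 2.** The initial positions $\xi_i(0)=(x_i,y_i(0))$ are conflict-free and lie in $\mathcal D$, with $x_i\le-\ell$. Such starts are called *admissible*.

**Passing problem.** Under Assumptions 1–2, design the velocity commands so that the following hold.

- **(P1)** From every admissible start, the motion is conflict-free for all $t\ge0$.
- **(P2)** For every compact set of admissible starts, there is a time after which all UAVs are in $\mathcal E$.

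**Remark 1.** Suppose that the controller is continuous and that no UAV leaves $\mathcal E$ after entering it. Then (P2) just says that every UAV arrives from every admissible start. Indeed, the starts for which all UAVs are in $\mathcal E$ at time $T$ form open sets that increase with $T$. The convention of [1], in which an arriving UAV is removed, is treated in Corollary 1.

## III. Preliminaries

The plane is identified with $\mathbb C$, and $\mathrm i$ denotes the imaginary unit.

### A. Wheels

Let $\Theta=(\mathbb R/2\pi\mathbb Z)^{k-1}$, with coordinates $\theta_2,\dots,\theta_k$, and put $\theta_1=0$. Following [11], [12], define the *wheel*

$$w_j(\theta)=\frac{j-1}{2}e^{\mathrm i\theta_j}-\frac12\sum_{n=j+1}^{k}e^{\mathrm i\theta_n},\qquad j=1,\dots,k.$$

Then $|w_j|\le(k-1)/2$. For $l<j$, the difference $w_j-w_l$ is $\frac j2e^{\mathrm i\theta_j}$ plus terms whose moduli sum to $(j-2)/2$. Hence

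$$\operatorname{Re}\big(e^{-\mathrm i\theta_j}(w_j-w_l)\big)\ge1,\qquad l<j.\tag{3}$$

For $\mu>1$, the points $c+\mu w_j(\theta)$ are therefore more than $1$ apart. They lie in the *wheel disk* $\mathcal B=\{z:|z-c|\le\mu(k-1)/2\}$.

### B. Crossing Numbers

For $a\ne b$, put $m(z)=(z-a)/(z-b)$. This map is injective, and it is real and negative exactly on the open segment $(a,b)$. The principal logarithm $\operatorname{Log}m$ is thus holomorphic off $[a,b]$.

Let $\sigma$ be a path that avoids $a$ and $b$ and has both ends off $[a,b]$. Continue $\log m$ along $\sigma$, starting from the principal value. The final value exceeds the principal one by $2\pi\mathrm i\,\nu_{ab}(\sigma)$, which defines the integer *crossing number* $\nu_{ab}(\sigma)$. It vanishes if $\sigma$ misses $[a,b]$, and $\nu_{ba}=-\nu_{ab}$. It is locally constant in a continuous family of such paths.

Let $P$ be a *polygonal cycle*, that is, a finite sum of closed oriented polygons. If $\sigma$ avoids the vertices of $P$ and has its ends off $P$, then

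$$\sum_{[a,b]\text{ edge of }P}\nu_{ab}(\sigma)=\operatorname{wind}(P,\sigma_{\rm end})-\operatorname{wind}(P,\sigma_{\rm start}).\tag{4}$$

To see this, note that the product of the functions $m$ over all edges is $1$. The sum of the continued logarithms is therefore constant along $\sigma$. The sum of the principal logarithms at a point $z$ is $-2\pi\mathrm i\operatorname{wind}(P,z)$.

### C. Two Topological Lemmas

The Poincaré–Miranda theorem [13] states the following. If $f_1,\dots,f_k$ are continuous on a box in $\mathbb R^k$, and $f_j$ is negative on one face and positive on the other face of the $j$th pair of opposite faces, then the $f_j$ have a common zero.

**Lemma 1 (simultaneous crossing).** Let $z_1,\dots,z_k:\Theta\times[0,T]\to\mathbb C\setminus\{a,b\}$ be continuous, with pairwise distinct values at each point. Suppose that

(i) $z_j(\theta,0)=c+\mu w_j(\theta)$, and the wheel disk $\mathcal B$ misses $[a,b]$;

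(ii) for every $\theta$, some path $z_j(\theta,\cdot)$ ends off $[a,b]$ and has $\nu_{ab}\ge1$.

Then, for some $(\theta,t)$, all $k$ points lie on $[a,b]$.

*Proof.* Let $\zeta_j$ be the continuous logarithm of $m(z_j)$ on $\Theta\times[0,T]$ that is principal at $t=0$. The $\zeta_j$ are pairwise distinct because $m$ is injective.

The quotient

$$\frac{\operatorname{Log}m(z)-\operatorname{Log}m(z')}{z-z'},$$

extended by the derivative when $z=z'$, is continuous and nonzero on the convex set $\mathcal B\times\mathcal B$. So it has a continuous argument there. Together with (3), this shows that $e^{-\mathrm i\theta_j}(\zeta_j-\zeta_{j-1})$ has a continuous argument on $\Theta\times\{0\}$, for $j=2,\dots,k$. By homotopy lifting, this argument extends to a continuous argument $\psi_j$ on $\Theta\times[0,T]$. Choose $C$ with $|\psi_j|<C$ for all $j$.

Regard all functions as periodic in $\theta$. On the box $[-C,C]^{k-1}\times[0,T]$, define

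$$f_1=\max_j\operatorname{Im}\zeta_j-\pi,\qquad f_j=\theta_j+\psi_j\quad(j\ge2).$$

For $j\ge2$, the function $f_j$ is negative at $\theta_j=-C$ and positive at $\theta_j=C$. The function $f_1$ is negative at $t=0$, and it is positive at $t=T$ by (ii). Hence the $f_j$ have a common zero.

At this zero, every $\zeta_j-\zeta_{j-1}$ is real, so $\operatorname{Im}\zeta_j=\pi$ for all $j$. Every $m(z_j)$ is then negative, which means that $z_j\in(a,b)$. $\square$

The second lemma is a form of the familiar duality between thick paths and chains of obstacles; compare [6].

**Lemma 2 (fence).** Let $\mathcal O'$ be closed with bounded complement, and let $\epsilon>0$. Suppose that $c_0,c_1$ are farther than $k/2+3\epsilon$ from $\mathcal O'$, and that no path joins them in $\{z:\operatorname{dist}(z,\mathcal O')>k/2\}$. Then there is a polygonal cycle with vertices in $\mathcal O'$ and edges of length at most $k+5\epsilon$, whose winding numbers about $c_0$ and $c_1$ are $1$ and $0$.

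*Proof.* See Appendix. $\square$

## IV. Necessity of a Virtual Tube

### A. Obstruction Analysis

**Proposition 1.** Under Assumption 1, let $1\le k<2r_0$, and suppose that no virtual tube has $k$ lanes. Let $z_1,\dots,z_k$ be continuous on $\Theta\times[0,T]$ and conflict-free everywhere. Suppose that $z_j(\theta,0)=c_0+\mu w_j(\theta)$, where $c_0$ is on the centerline of $\mathcal D$ and the wheel disk $\mathcal B$ lies in $\mathcal D$ at depth greater than $k+1$. Then some $z_j(\theta,T)$ is outside the closure $\overline{\mathcal E}$.

*Proof.* Suppose not. Extend all motions by a translation of length $k+2$ along $\mathcal E$. This creates no conflict, so the final positions may be assumed to have depth greater than $k+1$.

Fix $\theta^0$ and let $\sigma=z_1(\theta^0,\cdot)$. Let $c_1$ be the projection of the end of $\sigma$ onto the centerline of $\mathcal E$, and let $J$ be the segment joining these two points.

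Take an open disk $Q$ containing the closed $(k+2)$-neighborhood of $\mathcal B$, of $J$ and of all trajectories. Put $\mathcal O'=\mathcal O\cup(\mathbb C\setminus Q)$. By compactness, there is $\epsilon\in(0,1/5)$ such that

$$\operatorname{dist}(z_j(\theta,t),\mathcal O')\ge\tfrac12+3\epsilon\quad\text{for all }j,\theta,t.\tag{5}$$

*Claim.* After decreasing $\epsilon$ if necessary, there are $a,b\in\mathcal O'$ with $0<|a-b|\le k+5\epsilon$ such that $[a,b]$ misses $\mathcal B$ and all final positions, and $\nu_{ab}(\sigma)\ne0$.

- Suppose that $2r_1\le k$. Take $[a,b]$ to be the finishing line. Cut a rectangle from $\mathcal E$ by a cross-section outside $Q$. The path $\sigma$ starts outside this rectangle, ends inside it, and misses its other three sides. Now apply (4).
- Suppose that $2r_1>k$. Decrease $\epsilon$ so that $k+6\epsilon<2\min\{r_0,r_1\}$. Then $c_0,c_1$ are farther than $k/2+3\epsilon$ from $\mathcal O'$. A path between them with clearance greater than $k/2$, extended along the two centerlines, would give a tube with $k$ lanes. So Lemma 2 provides a cycle $P$.

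  No edge of $P$ meets $\mathcal B$, $J$ or a final position. Indeed, an edge is shorter than $k+1$. If it met one of these sets, both its ends would lie in $Q$, hence in $\mathcal O$. By the depth conditions, the edge would then have to span the whole width of the airway, and it is too short to do so. Thus $P$ has winding number $1$ about the start of $\sigma$ and $0$ about its end. By (4), some edge has $\nu_{ab}(\sigma)\ne0$.

This proves the claim. Exchange $a$ and $b$ if needed, so that $\nu_{ab}(\sigma)\ge1$. Since $\Theta$ is connected, every path $z_1(\theta,\cdot)$ has this crossing number. Lemma 1 now places all $k$ UAVs on $[a,b]$ at once. By (2) and (5),

$$|a-b|\ge(k-1)+2\left(\tfrac12+3\epsilon\right)=k+6\epsilon,$$

which is a contradiction. $\square$

**Theorem 1.** Under Assumptions 1–2, let $k=\min\{M,L\}$, and suppose that no virtual tube has $k$ lanes. Then no continuous controller solves the passing problem. Moreover, if a continuous controller satisfies (P1) and never lets a UAV leave $\mathcal E$, then there is an admissible start from which some UAV never enters $\mathcal E$.

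*Proof.* Since $k<2r_0$, there is $\mu>1$ with $\mu(k-1)/2+1/2<r_0$. Place $k$ UAVs at $c_0+\mu w_j(\theta)$, with $c_0$ far upstream on the centerline. Place the others at fixed points farther upstream. This gives a compact family of admissible starts.

Assume (P1). By Proposition 1, for every $T$ the closed set

$$\Theta_T=\{\theta:\text{one of these }k\text{ UAVs is outside }\mathcal E\text{ at time }T\}$$

is nonempty. So (P2) fails. If no UAV leaves $\mathcal E$, the sets $\Theta_T$ decrease with $T$ and have a common point. From that start, some UAV never arrives. $\square$

### B. Lane Drops and Switching Laws

The first corollary concerns the setting of [1]–[4], where UAVs start inside a given tube and are removed on arrival. Only the motion up to the first arrival is used. That arrival is called *transversal* if the arriving UAV has a nonzero velocity component across the finishing line.

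**Corollary 1.** Let $\mathcal T$ be an open connected region whose boundary is the obstacle set. Let a straight cross-section $[a,b]$ of length at most $k$ divide $\mathcal T$ into an upstream and a downstream part. Suppose that the upstream part contains a disk of diameter greater than $k$, and that the finishing line is a straight cross-section of the downstream part. Let $k$ UAVs follow a bounded, locally Lipschitz feedback whose first arrivals are transversal. Then, from some conflict-free start in that disk, either a conflict occurs or no UAV ever reaches the finishing line.

*Proof.* Put a conflict-free wheel in the disk, and suppose that the assertion fails. For each $\theta$, the motion is then conflict-free up to a finite first arrival time. By transversality, this time is continuous in $\theta$. Rescale it to $1$.

With the ends of the cross-section suitably labeled, the function equal to $\operatorname{Log}m$ upstream and to $\operatorname{Log}m+2\pi\mathrm i$ downstream extends continuously to $\mathcal T$. So the arriving UAV has $\nu_{ab}=1$. Lemma 1 gives $k$ conflict-free UAVs on $[a,b]$, which requires $|a-b|>k$. $\square$

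The second corollary uses the known observation that small measurement errors let a discontinuous law imitate its local averages; see, for example, [14].

**Corollary 2.** Under Assumptions 1–2, let $r^*$ be the supremum of the radii of all virtual tubes, or $0$ if there is none. Suppose that $2r^*<k=\min\{M,L\}$. Let $f:\mathbb R^{2M}\to\mathbb R^{2M}$ be any bounded map, and let $T,\bar e>0$. Then there are an admissible start and an error signal with $\|e(t)\|\le\bar e$ for which a solution of $\dot\xi=f(\xi+e)$ has a conflict in $[0,T]$ or has a UAV outside $\mathcal E$ at time $T$.

*Proof.* Take a fine grid $\{\xi^n\}$ in $\mathbb R^{2M}$ and a Lipschitz partition of unity $\{\phi_n\}$, with $\phi_n$ supported within $\bar e/2$ of $\xi^n$. The field $\tilde f=\sum_n\phi_nf(\xi^n)$ is bounded and locally Lipschitz.

Choose $d\in(0,1)$ with $2r^*\le kd$. Apply Proposition 1, with $d$ as the unit of length, to the flow of $\tilde f$ and the starts used in Theorem 1. Along some trajectory $\tilde\xi$, two UAVs come within $d$ of each other, or one comes within $d/2$ of $\mathcal O$, or one is outside $\overline{\mathcal E}$ at time $T$. Every path uniformly close enough to $\tilde\xi$ therefore fails as asserted.

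Divide $[0,T]$ into intervals $I$ of length at most $\Delta$. Starting from $\tilde\xi(0)$, apply on each $I$ the velocities $f(\xi^n)$ in turn, each for the time $\int_I\phi_n(\tilde\xi)\,dt$. The resulting path $\xi$ agrees with $\tilde\xi$ at the division points, so $\|\xi-\tilde\xi\|\le2\Delta\sup\|f\|$. It solves $\dot\xi=f(\xi+e)$ with $e=\xi^n-\xi$, and

$$\|e\|\le\bar e/2+3\Delta\sup\|f\|.$$

It remains to take $\Delta$ small. $\square$

**Remark 2.** The starts that are trapped forever may form a set of measure zero. Under a continuous controller, however, the starts near a trapped one suffer arbitrarily long delays. Controllers with discrete memory, such as hysteresis, are not excluded by these results.

## V. Controller Design for a General Virtual Tube

Every tube of the required radius may overlap itself [15], so UAVs cannot simply be assigned to parallel lanes. Instead, they are represented by distinct points in a very thin tube, and these points are pushed apart by an explicit map.

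### A. Inflation Map

For $\lambda\in(0,1)$, put

$$R_0=\frac{(1+\lambda)k}{\lambda},\qquad F(z)=\frac{1+\lambda}{2}\Big(1-\frac{\|z\|}{R_0}\Big)_+\frac{z}{\|z\|}.$$

The map below adds a truncated gradient of the sum of pairwise distances, the convex function used in sum-of-norms clustering [16].

**Lemma 3.** Let $q_1,\dots,q_M$ be distinct points, each with at most $k-1$ others within distance $R_0$. For $\beta\in[0,1]$, put

$$\xi_i=q_i+\beta\sum_{j\ne i}F(q_i-q_j).\tag{6}$$

Then $\|\xi_i-q_i\|\le\beta(1+\lambda)(k-1)/2$. Moreover, if $\|q_i-q_j\|>1-\beta$, then $\|\xi_i-\xi_j\|>1$.

*Proof.* The first assertion is immediate. The field $F(z)+(1+\lambda)z/(2R_0)$ points radially outward and has nondecreasing magnitude. It is therefore the gradient of a convex function, which gives

$$(F(z)-F(z'))^{\mathrm T}(z-z')\ge-\frac{1+\lambda}{2R_0}\|z-z'\|^2.$$

Put $d=\|q_i-q_j\|$ and project $\xi_i-\xi_j$ onto the direction of $q_i-q_j$. The mutual terms of $i$ and $j$ contribute at least $\beta(1+\lambda)(1-d/R_0)$. At most $2(k-1)$ other points contribute, each at least $-\beta(1+\lambda)d/(2R_0)$. Hence

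$$\|\xi_i-\xi_j\|\ge d+\beta(1+\lambda)\Big(1-\frac{kd}{R_0}\Big)=(1-\beta\lambda)d+\beta(1+\lambda).$$

For $d>1-\beta$, the right side exceeds $1+\beta^2\lambda$. $\square$

### B. Passing Scheme

**Theorem 2.** Under Assumptions 1–2, a continuous controller solves the passing problem if and only if there is a virtual tube with $k=\min\{M,L\}$ lanes.

*Proof.* Necessity is Theorem 1. For sufficiency, take a tube with $2r_{\mathrm t}>k$. After slightly decreasing $r_{\mathrm t}$, its curve can be made polygonal, freed of loops, and rounded at the corners. So assume that $\gamma$ is smooth, simple and parametrized by arc length, with $\gamma(s)=(s,0)$ for $s\le-S$, where $S>0$. Let $\mathbf n$ be its left unit normal, and put

$$\Gamma(s,y)=\gamma(s)+y\,\mathbf n(s).\tag{7}$$

Choose $\lambda\in(0,1)$ and $\epsilon_0>0$ so that $\Gamma$ is injective on $\{|y|\le\epsilon_0\}$ and

$$\epsilon_0+(1+\lambda)(k-1)/2<r_{\mathrm t}-\tfrac12 .\tag{8}$$

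The two ends of $\gamma$ diverge by Assumption 1. Hence there is $H\ge R_0$ such that any two points of this thin tube within distance $R_0$ have $|s-s'|\le H$.

Write the start as $(x_i,y_i)$. If $M>k$, then $k=L$, and no $k+1$ of the $x_i$ coincide. The least span of $k+1$ of them is therefore a positive continuous function of the start. So there is a continuous function $\Lambda_0\ge S+k+1$ of the start such that any $k+1$ of the numbers $\Lambda_0x_i$ span more than $2H$. If $M=k$, take $\Lambda_0=S+k+1$. Also put $\omega=\epsilon_0/(\epsilon_0+\max_i|y_i|)$. The motion has three stages.

1. *Stretch.* Multiply all abscissas by a factor growing from $1$ to $\Lambda_0$. No mutual distance decreases, and every safety area stays in $\mathcal D$.
2. *Narrow.* Let $\beta$ grow from $0$ to $1$ in (6), with $q_i=(\Lambda_0x_i,(1-\beta+\beta\omega)y_i)$.
3. *Travel.* Keep $\beta=1$ in (6), with $q_i=\Gamma(\Lambda_0x_i+\tau,\omega y_i)$ and $\tau$ growing from $0$ to $\infty$.

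In the last two stages, the choice of $\Lambda_0$ ensures that each $q_i$ has at most $k-1$ others within distance $R_0$. Also $\|q_i-q_j\|>1-\beta$ for $i\ne j$. By Lemma 3, no two UAVs conflict.

In stage 2, each UAV has depth greater than $1$. By (8), its ordinate has absolute value at most

$$(1-\beta)|y_i|+\beta\big(\epsilon_0+(1+\lambda)(k-1)/2\big)<r_0-\tfrac12 .$$

In stage 3, each UAV is closer than $r_{\mathrm t}-\frac12$ to $\gamma$. So (P1) holds.

The three stages form one path, jointly continuous in its parameter and the start. The path is eventually a rigid translation along $\mathcal E$, and $F$ is Lipschitz away from $0$. Hence its Lipschitz constant in the parameter is a locally bounded function of the start. A partition of unity gives a positive continuous upper bound $C$ for this function. Traverse the path at parameter speed $v_{\mathrm m}/C$, using its derivative as the command in (1). The speed limits hold, the controller is continuous, and (P2) follows by compactness. $\square$

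**Remark 3.** This controller is centralized, remembers the start, and first moves the UAVs backward. The next section removes these features under extra hypotheses.

## VI. Distributed Control for a Regular Virtual Tube

Non-intersecting cross-sections are the usual hypothesis on curved tubes [2], [4]. It is used here in the following form.

**Assumption 3.** The width $2r_0$ is finite and is not an integer. There is a virtual tube with $2r_{\mathrm t}>L$ which is *regular* in this sense:

- Its curve $\gamma$ is $C^3$ and is parametrized by arc length, with $\gamma(s)=(s,0)$ for $s\le0$. The part $s>s_{\mathrm f}$ is the centerline of $\mathcal E$.
- Its curvature $\kappa$ satisfies $|\kappa|r_{\mathrm t}\le1-\alpha$ for some $\alpha\in(0,1]$.
- The map (7) is injective on $\Omega=\{|y|<r_{\mathrm t}\}\cup\{s<0,\ |y|<r_0\}$.

Define the *width margin* and two half-widths by

$$\delta=\min\{L+1-2r_0,\ 2r_{\mathrm t}-L\},\qquad h_0=r_0-\tfrac12,\qquad h_1=\tfrac12(L-1+\delta).$$

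Since $r_{\mathrm t}\le r_0$,

$$0<\delta\le\tfrac12,\qquad 2h_0\le L-\delta,\qquad 0\le h_0-h_1\le\tfrac12-\delta,\qquad h_1\le r_{\mathrm t}-\tfrac12.\tag{9}$$

### A. Controller Design

A common speed profile first spreads the traffic lengthwise. Each UAV then moves sideways, toward the side on which it has more room. Put

$$v_0=\frac{v_{\mathrm m}}3,\qquad \Lambda=\frac{2}{\alpha\sqrt\delta},\qquad R=\frac{\sqrt2}{\alpha},\qquad \rho=\frac{\delta}{8L},\qquad s_1=-\ell+1+R.$$

With $\chi(x)=\min\{1,x_+\}$, the forward speed and the lateral gain are

$$u(s)=v_0\Big(\frac1\Lambda+\Big(1-\frac1\Lambda\Big)\chi(s+\ell)\Big),\qquad K(s)=v_0\,\chi(s-s_1).$$

Write $\xi_i=\Gamma(s_i,y_i)$, and define

$$\eta(s)=1-s^2/R^2,\qquad g(s,y)=\max\{0,\ y-\eta(s),\ \delta-y\}.$$

The room on the two sides of the $i$th UAV is measured by

$$\begin{aligned}U_i&=\min\Big\{\rho,\ (h_1-y_i)_+,\ \min_{j\ne i}g(s_j-s_i,\,y_j-y_i)\Big\},\\ W_i&=\min\Big\{\rho,\ (h_1+y_i)_+,\ \min_{j\ne i}g(s_j-s_i,\,y_i-y_j)\Big\}.\end{aligned}$$

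The velocity command is

$$\mathbf v_{\mathrm c,i}=\underbrace{(1-\kappa(s_i)y_i)\,u(s_i)\,\gamma'(s_i)}_{\text{forward motion}}+\underbrace{K(s_i)(U_i-W_i)\,\mathbf n(s_i)}_{\text{avoidance and tube keeping}}.\tag{10}$$

In tube coordinates, the closed loop is

$$\dot s_i=u(s_i),\qquad \dot y_i=K(s_i)(U_i-W_i).\tag{11}$$

The right side of (11) is bounded and locally Lipschitz on $\mathbb R^{2M}$, so solutions exist for all time. It will be shown that each $(s_i,y_i)$ stays in $\Omega$. There, (10) is locally Lipschitz and has norm at most $(2+\rho)v_0\le v_{\mathrm m}$.

**Remark 4.** If $|s|\ge R$ or $|y|\ge1+\rho$, then $g(s,y)\ge\rho$. So the $j$th UAV can affect the $i$th only if $|s_i-s_j|<R$ and $|y_i-y_j|<1+\rho$. Their distance is then less than $2R+1+\rho<4/\alpha$. Each UAV needs only the tube, its own position, and the unlabeled positions within this range. The lateral rule resembles the midpoint scheme for the infinity Laplacian [17], and it is analyzed by a comparison argument.

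### B. Safety and Convergence Analysis

All $s_i(t)$ are time shifts of one function, and $u$ is nondecreasing. Hence $|s_i-s_j|$ is nondecreasing and at most $\Lambda|x_i-x_j|$. Equality holds once both UAVs have passed $s=-\ell+1$.

Write $j\to i$ if $\Lambda|x_i-x_j|<R$ and $y_j(0)>y_i(0)$. For such a pair, put

$$\eta_{ji}=\eta(\Lambda(x_i-x_j))\in(0,1],\qquad G_{ji}(t)=y_j(t)-y_i(t)-\eta_{ji}.$$

Since $(x_i-x_j)^2=\frac\delta2(1-\eta_{ji})$, Assumption 2 gives

$$y_j(0)-y_i(0)>1-\tfrac\delta2(1-\eta_{ji}).\tag{12}$$

For the same reason, every pair with $\Lambda|x_i-x_j|<R$ has different initial ordinates and is joined by an arrow. A *chain* is a sequence $i_1\to\dots\to i_n$, where $n=1$ is allowed.

**Lemma 4.** Every chain has at most $2L$ UAVs, and the sum of $\eta_{ji}$ over its arrows is at most $L-1$.

*Proof.* Let the chain have $N$ arrows, with sum $\Sigma\in[0,N]$. Adding (12) along the chain and using (9) gives

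$$N-\tfrac\delta2(N-\Sigma)<L-\delta .$$

Thus $N<4L/3$, so $N+1\le2L$. If $N\le L-1$, then $\Sigma\le L-1$. Otherwise,

$$N-\Sigma>\frac2\delta(N-L+\delta)\ge N-L+2,$$

and again $\Sigma\le L-1$. $\square$

**Lemma 5.** For all $t\ge0$ and all arrows $j\to i$, one has $G_{ji}>0$ and $y_j-y_i>\delta$. Whenever $s_i\ge s_1$,

$$U_i=\min\Big\{\rho,(h_1-y_i)_+,\min_{j\to i}G_{ji}\Big\},\qquad W_i=\min\Big\{\rho,(h_1+y_i)_+,\min_{i\to l}G_{il}\Big\}.\tag{13}$$

*Proof.* The strict inequalities hold at $t=0$ by (12). Suppose that one first fails at $t^*$. They all hold weakly on $[0,t^*]$.

If $s_i\ge s_1$, the UAVs with $|s_j-s_i|<R$ are exactly those joined to $i$ by an arrow, and $|s_j-s_i|=\Lambda|x_j-x_i|$ for them. If $j\to i$, the $j$th UAV contributes $G_{ji}$ to the minimum defining $U_i$, and at least $2\delta>\rho$ to that defining $W_i$. The case $i\to j$ is symmetric. So (13) holds on $[0,t^*]$. Since $K=0$ for $s\le s_1$, it follows that

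$$\dot G_{ji}\ge-K(s_j)W_j-K(s_i)U_i\ge-2v_0G_{ji}.$$

Hence $G_{ji}(t^*)>0$.

Next, let $n_i$ be the largest number of UAVs in a chain ending at $i$. We show by induction on $n_i$ that, on $[0,t^*]$,

$$y_i(t)\ge y_i(0)-(h_0-h_1)-n_i\rho.\tag{14}$$

Whenever $y_i$ is below this bound, $h_1-y_i>\rho$. Each $j\to i$ has $n_j<n_i$, so the induction hypothesis also gives $G_{ji}>G_{ji}(0)+\rho$. Thus either $K(s_i)=0$ or $U_i=\rho\ge W_i$. In both cases $\dot y_i\ge0$, so $y_i$ cannot fall below the bound.

By (14), its mirror image, (9) and Lemma 4,

$$|y_i(t)-y_i(0)|\le\tfrac12-\delta+2L\rho=\tfrac12-\tfrac34\delta .$$

With (12), this gives $y_j-y_i>1-\frac\delta2-1+\frac32\delta=\delta$ at $t^*$. So no inequality fails at $t^*$, a contradiction. $\square$

**Lemma 6.** Suppose that $\ell\ge105L^3/(\alpha\delta)$. Then $|y_i|<h_0$ for all $t\ge0$, and $|y_i|<h_1$ whenever $s_i\ge-1$.

*Proof.* See Appendix. $\square$

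**Theorem 3.** Under Assumptions 1–3, suppose that the run-up satisfies $\ell\ge105L^3/(\alpha\delta)$. Then the feedback (10), which does not depend on $M$, solves the passing problem for every $M$. From every admissible start, the $i$th UAV reaches the finishing line by the time

$$\frac{6}{\alpha\sqrt\delta}\cdot\frac{s_{\mathrm f}-x_i}{v_{\mathrm m}}\tag{15}$$

and stays in $\mathcal E$ afterward.

*Proof.* By Lemma 6 and (9), the safety area of the $i$th UAV lies in $\mathcal D$ while $s_i\le-1$. Afterward it lies in the open $r_{\mathrm t}$-neighborhood of $\gamma$. So it always lies in $\Gamma(\Omega)$, which is free of obstacles.

Suppose that $\|\xi_i-\xi_j\|\le1$ at some time. If $s_i,s_j\le s_1$, neither UAV has moved sideways, and their lengthwise distance has not decreased. This contradicts Assumption 2. So one of them has passed $s_1$.

The segment between the two UAVs lies in the union of their safety areas, hence in $\Gamma(\Omega)$. On $\Omega$, the map $\Gamma$ is a diffeomorphism onto its image, and the Euclidean metric is $(1-\kappa y)^2ds^2+dy^2\ge\alpha^2ds^2+dy^2$. Therefore, with $\eta=\eta(s_i-s_j)$,

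$$1\ge\alpha^2(s_i-s_j)^2+(y_i-y_j)^2=2(1-\eta)+(y_i-y_j)^2 .$$

This forces $\eta>0$. The pair is then joined by an arrow, and Lemma 5 gives $|y_i-y_j|>\eta$. The right side thus exceeds $1+(1-\eta)^2$, a contradiction. This proves (P1).

Finally, $\dot s_i\ge v_0/\Lambda=\alpha\sqrt\delta\,v_{\mathrm m}/6$. This gives (15) and (P2). $\square$

**Remark 5.** Let all speed limits equal $v_{\mathrm m}$. If the swarm starts in rows of $L$ UAVs, two units apart, then (10) delivers $L\alpha\sqrt\delta\,v_{\mathrm m}/12$ UAVs per unit time. Under any controller, a UAV that crosses the starting line by time $T$ began within $v_{\mathrm m}T$ of it. By comparing areas, there are at most $\frac4\pi(L+1)(v_{\mathrm m}T+1)$ such UAVs. The throughput is therefore optimal up to a factor depending only on $\alpha$ and $\delta$.

## VII. Examples

The following examples are consequences of the theorems. No simulations or flight tests are reported.

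*A wider funnel can be worse.* A straight funnel narrowing from width $2.9$ to width $2.1$ has two lanes throughout. Given the run-up of Theorem 3, the law (10) passes any number of UAVs. A funnel narrowing from $3.1$ to $2.95$ is wider everywhere, but it drops from three lanes to two. No continuous controller solves its passing problem for three or more UAVs.

*Parallel gaps do not help.* Let the departure airway have width $2.5$, and separate the airways by an infinite straight row of point obstacles with spacing $2$. There are infinitely many gaps, each twice as wide as a UAV. However, every tube has $2r_{\mathrm t}\le2$. No continuous controller solves the problem even for two UAVs.

*Entering a tube from open airspace.* Let $r_0=\infty$ and $\mathcal E=\{x>0,\ |y|<r_1\}$, and let $\mathcal O$ consist of the two edges of $\mathcal E$. This is a version of the general passing problem of [1], for which a switching law is proposed there. By Theorem 2, a continuous solution exists exactly when $M<2r_1$. With the simulation values of [1], namely $r_{\mathrm s}=20$ m and a width of $300$ m, the limit is seven UAVs. From eight onward, a solution must be discontinuous, and Corollary 2 applies to every bounded memoryless law on the filtered positions.

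## VIII. Conclusions

For UAVs of equal size in a plane, the passing problem has a continuous solution exactly when one virtual tube has as many lanes as there can be UAVs abreast at the start. Restricting attention to virtual tubes therefore loses no instance that continuous control can solve, and the required width is known exactly. For a regular $L$-lane tube with positive width margins and a sufficient run-up, a memoryless distributed law suffices, with arrival times that do not depend on the number of other UAVs.

Several questions are not settled here. They include distributed control in self-overlapping tubes, the shortest possible run-up, and the corresponding criterion in three dimensions.

## IX. Appendix

### A. Proof of Lemma 2

Take a square grid of mesh $\epsilon$ with $c_0,c_1$ in the interiors of cells. Call a closed cell *clear* if all its points are farther than $k/2$ from $\mathcal O'$. There are finitely many clear cells, and the cell of $c_0$ is one of them.

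Consider the cells that can be reached from the cell of $c_0$ through clear cells sharing sides. By hypothesis, the cell of $c_1$ is not among them. The sum of their positively oriented boundaries, after cancellation, is a cycle $P_0$ with winding numbers $1$ about $c_0$ and $0$ about $c_1$.

Every edge of $P_0$ is a side of a cell that is not clear. So for each vertex $v$ of $P_0$, one can choose $o(v)\in\mathcal O'$ with $|v-o(v)|\le k/2+2\epsilon$. Replace each edge $[v,v']$ by $[o,o']=[o(v),o(v')]$, and discard degenerate edges. This gives a cycle $P$ with edges of length at most $k+5\epsilon$.

The closed disks of radius $k/2+3\epsilon$ about $o$ and $o'$ both contain $v$, $v'$ and the midpoint of $[o,o']$. Together they therefore cover the convex hull of $\{v,v',o,o'\}$. Neither disk contains $c_0$ or $c_1$. So the straight-line homotopy from $P_0$ to $P$ avoids these two points and preserves both winding numbers. $\square$

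### B. Proof of Lemma 6

By symmetry, only the upper bounds need proof. While $y_i\le h_0$, (11) gives

$$\dot y_i\le v_0(h_1-y_i)_+\le v_0(h_0-y_i).$$

Hence $y_i<h_0$ for all time.

Put $\epsilon=\delta/(24L^2)$, $a_0=\epsilon/(3R)$ and $s_2=s_1+1$. Give a chain of $n$ UAVs the weight

$$\sum_{\text{arrows }j\to l}\eta_{jl}+\epsilon\,\frac{n(n+1)}2,$$

and let $d_i$ be the largest weight of a chain ending at $i$. By Lemma 4, every chain has $(n+1)\epsilon\le\rho$, and

$$\epsilon\le d_i\le L-1+\delta/8.\tag{16}$$

Define the comparison functions

$$A(s)=\big(L-a_0(s-s_2)\big)_+,\qquad Y_i(t)=h_1-d_i+A(s_i(t)).$$

We claim that $y_i<Y_i$ for all $i$ and $t$. If $s_i\le s_2$, this holds because $Y_i\ge h_1+1-\delta/8>h_0$.

Suppose that the claim fails, and consider the first time at which $y_i=Y_i$ for some $i$. Then $s_i>s_2$, so $K(s_i)=v_0$ and (13) applies. Also $y_j\le Y_j$ for all $j$, and $|A(s_j)-A(s_i)|\le a_0R$ whenever $j$ is joined to $i$ by an arrow. Choose a chain of weight $d_i$ ending at $i$, and let it have $n$ UAVs.

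- *Upper bound on $U_i$.* If $n=1$, then $d_i=\epsilon$ and $U_i\le(h_1-y_i)_+\le\epsilon$. If $n>1$, let $j$ precede $i$ in the chain. Deleting $i$ shows that $d_j\ge d_i-\eta_{ji}-n\epsilon$. Hence
$$U_i\le G_{ji}\le Y_j-Y_i-\eta_{ji}\le n\epsilon+a_0R.$$
- *Lower bound on $W_i$.* For each $i\to l$, appending $l$ shows that $d_l\ge d_i+\eta_{il}+(n+1)\epsilon$. Hence
$$G_{il}\ge Y_i-Y_l-\eta_{il}\ge(n+1)\epsilon-a_0R.$$
Moreover, $h_1+y_i\ge2h_1-d_i\ge7\delta/8>\rho\ge(n+1)\epsilon$. Thus $W_i\ge(n+1)\epsilon-a_0R$.

Since $R>1$, these bounds give

$$\dot y_i\le v_0(2a_0R-\epsilon)=-v_0a_0R<-v_0a_0 .$$

The left derivative of $Y_i$ is at least $-v_0a_0$. So $y_i-Y_i$ has a negative left derivative at the moment it first reaches zero from below. This is impossible, and the claim follows.

Finally, $A$ vanishes for

$$s\ge s_2+L/a_0=-\ell+2+R+72RL^3/\delta .$$

The hypothesis gives $\ell\ge74RL^3/\delta$, and $2RL^3/\delta\ge4R\ge R+3$. So $A(s)=0$ for all $s\ge-1$. There, (16) gives $y_i<h_1-d_i<h_1$. $\square$
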